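# The Middle Is Not the Hardest Case for Testing k-Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $\mathbb F_2^n\to\mathbb F_2$ is *$k$-linear* if it is the parity of exactly $k$ variables. Blais and Kane tested $\frac n2$-linearity with $\frac23n+o(n)$ queries. We ask whether $k=\frac n2$ is the hardest case, and we show that it is not. For $k=\lfloor(1-\delta)\frac n2\rfloor$ and $n$ large, the query complexity of testing $k$-linearity, adaptively and with two-sided error, is
$$\Big(\tfrac23+\tfrac16\,\delta^2\log_2\tfrac1\delta\pm O(\delta^2)\Big)n .$$
The middle is therefore a strict local *minimum* of the leading constant. It also follows that some threshold functions are harder than majority, by a constant factor, for randomized parity decision trees. Finally, we give a tester that improves on the one of Blais and Kane for every fixed $0<\delta<1$ and makes fewer than $0.7n$ queries.

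## 1 Introduction

Which parity size is the hardest to recognize? A *tester* for $k$-linearity queries a function $f:\mathbb F_2^n\to\mathbb F_2$. With probability at least $\frac23$, it must accept if $f$ is $k$-linear, and reject if $f$ differs from every $k$-linear function on at least an $\epsilon$ fraction of the inputs. Fix $0<\epsilon<\frac12$, and let $Q(n,k)$ be the least worst-case number of queries of such a tester.

The obvious guess is that $Q(n,k)$ peaks at $k=\frac n2$. We have $Q(n,k)=Q(n,n-k)$, the number of $k$-linear functions is largest in the middle, and so are the known lower bounds. In this work we determine the shape of $Q$ near the middle and find that the guess is wrong.

**Previous work.** Blais, Brody, and Matulef [3] and Blais and Kane [4] proved that $Q(n,k)=\Omega(k)$ for $k\le\frac n2$. For small $k$, the complexity is $\Theta(k\log k)$ [8, 13]. For $k$ proportional to $n$, the best published bounds that we know on the leading constant are those of [4], where it is shown that $Q(n,k)\ge k-o(k)$ and $Q(n,\frac n2)\le\frac23n+O(\sqrt n)$. That paper also gives a tester for general $k$, and conjectures that $\frac23$ is the right constant for $k=\frac n2$.

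The tester of [4] pairs up the variables, discards the pairs with unequal coefficients, and recurses. This procedure is well understood when queries are restricted to comparisons of two bits. In that model, finding the majority takes $n-o(n)$ queries deterministically [14], and $\frac23n+o(n)$ on average or with randomization [1, 11]. Closest to our question is the work of Chassaing [9], who found the asymptotically optimal average number of comparisons for counting biased bits. Lower bounds for comparisons do not transfer to testers, whose queries are arbitrary parities. Indeed, Theorem 2 below uses long parities to beat the pairing procedure.

**Our results.** Throughout, $0<\delta<1$ is fixed, $k=\lfloor(1-\delta)\frac n2\rfloor$, and logarithms are in base 2.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for every $\delta$ and all sufficiently large $n$,*
$$\left|\frac{Q(n,k)}n-\frac23-\frac16\,\delta^2\log\frac1\delta\right|\le c_0\delta^2 .$$
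*The lower bound holds even for distinguishing $k$-linear from $(k+\ell)$-linear functions, where $\ell\ge1$ depends only on $\delta$.*

To state our upper bound, put
$$\beta=\tanh^{-1}\delta,\qquad \delta_i=\tanh(2^i\beta),\qquad \nu_i=\frac{\delta}{2^i\delta_i}.$$
In this notation, the tester of [4] makes $P(\delta)n+o(n)$ queries, where $P(\delta)=\frac12\sum_{i\ge0}\nu_i$. Let $H$ be the binary entropy function.

**Theorem 2.** *We have $Q(n,k)\le U(\delta)n+o(n)$, where*
$$U(\delta)=\frac12\sum_{i\ge0}\nu_i\,H\Big(\frac{1-\delta_i^2}2\Big)<\min\{P(\delta),\,0.7\}.$$

These theorems have two qualitative consequences.

1. *A slight imbalance makes testing harder.* For every small enough $\delta>0$, we have $Q(n,k)\ge Q(n,\frac n2)+\Omega(n)$, although there are exponentially fewer $k$-linear functions than $\frac n2$-linear ones.
2. *Pairing is nearly optimal, but not optimal.* As $\delta\to0$, it attains both leading terms of Theorem 1. Yet for each fixed $\delta>0$ it wastes $\Omega(n)$ queries.

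*Remark 1.* We do not locate the hardest $k$. Numerically, $U$ peaks at about $0.6677$, near $k=0.45n$.

**Implications.** The proofs of the next two statements are in Appendix D.

**Corollary 1.** *The lower bound of Theorem 1 holds for testing $k$-juntas, Fourier degree at most $k$, and decision tree depth at most $k$. It also holds for bounded-error parity decision trees that decide whether $|x|\le k$.*

Majority needs only $\frac23n+o(n)$ parity queries [11], so it is not the hardest threshold function. Letting $\delta\to0$ also yields the constant conjectured in [4].

**Corollary 2.** *For even $n$, $Q(n,\frac n2)=\frac23n+o(n)$.*

**Our techniques.** The pairing procedure saves a query whenever two blocks of variables cancel. In round $i$ it compares about $n/(2\cdot4^i)$ pairs of blocks, each block having bias about $2^i\delta$. The bias makes cancellation less likely, at a cost of about $\delta^2n/6$ queries in *each* of the first $\log\frac1\delta$ rounds. The bias lowers the entropy of the input by only $O(\delta^2n)$ in total.

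The difficulty is to show that no algorithm escapes these costs. The cost of round 0 comes from a deviation of probability $e^{-\Theta(\delta^4n)}$, so a very small amount of information about which variables to pair could in principle remove it.

We refine an arbitrary algorithm so that its blocks can be tracked, and we retire a block just before the queries can noticeably alter its bias. The remaining blocks obey the recurrence of the pairing procedure. We then count the retired blocks using a linear code whose dimension is controlled by the waste that the algorithm has already incurred. The count shows that departing from the recurrence costs more than it gains, up to $O(\delta^2n)$.

Refinements of parity decision trees that track correlated pairs of variables appear in [5]. A recent result in a similar spirit, limiting what linear measurements reveal about biased bits, is due to Wu [17].

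## 2 Preliminaries

**Parity decision trees.** We identify a linear function with its coefficient vector $x\in\mathbb F_2^n$, so that the query $u$ returns $u\cdot x$. Let $W_k$ be the set of vectors of Hamming weight $k$. For a subspace $K$ and a family $\mathcal C$ of subsets of $[n]$, let $\operatorname{rk}(K,\mathcal C)$ be the rank of the matrix $(u\cdot\mathbf 1_C)_{u\in K,\,C\in\mathcal C}$.

We use the matroid union theorem [15, Ch. 42] and the iterated Cauchy–Schwarz inequality (see [2, 16]).

**Fact 3.** *In a finite family $\mathcal V$ of vectors, the largest union of $M$ independent subfamilies has size $\min_{\mathcal A\subseteq\mathcal V}\big(|\mathcal V\setminus\mathcal A|+M\operatorname{rank}\mathcal A\big)$.*

**Fact 4.** *Let $F,G_1,\dots,G_r$ be complex functions of independent random variables $y_1,\dots,y_r$, where $|G_j|\le1$ and $G_j$ does not depend on $y_j$. Then*
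$$\Big|\mathbf E\,F\prod_jG_j\Big|^{2^r}\le\mathbf E\prod_{\omega\in\{0,1\}^r}F^{(\omega)}(y_1^{\omega_1},\dots,y_r^{\omega_r}).$$
*Here $y_j^0,y_j^1$ are independent copies of $y_j$, and $F^{(\omega)}$ is $F$ for $|\omega|$ even and $\overline F$ for $|\omega|$ odd.*

**Blocks.** For $A\subseteq[n]$, let $s_A=\sum_{i\in A}(-1)^{x_i}$. The *charge* of $A$ is $c_A=|s_A|$, and its *sign* $\chi_A$ is the sign of $s_A$. Let $e_A$ be the unit vector $e_{\min A}$. For a set $S$ of blocks, write $e(S)=\sum_{A\in S}e_A$ and $\langle S\rangle=\operatorname{span}\{e_A:A\in S\}$.

A *state* consists of a subspace $K$, the values $u\cdot x$ for $u\in K$, and a family of disjoint *active blocks*, with the following properties.

- If $i,j$ lie in one active block, then $e_i+e_j\in K$.
- The active blocks have positive charge, and their vectors $e_A$ are nonzero and distinct modulo $K$.
- The known values determine $s_{[n]}-\sum_{A\text{ active}}c_A\chi_A$.

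Thus $c_A$ is known, and $\chi_A$ equals $(-1)^{e_A\cdot x}$ up to a known sign. Initially $K=0$ and the active blocks are the singletons.

A *step* enlarges $K$ to $K'$ and reveals the new values. It sorts the active blocks into *groups* according to $e_A \bmod K'$.

- The group of $0$ is *discarded*.
- A block that is alone in any other group *survives*.
- Every remaining group is a *merge*. Its union $C$ is *cancelled* if $s_C=0$, and otherwise is *born* as a new active block.

A *pair* is a merge of exactly two blocks $A,A'$ of equal charge. Whether it cancels is decided by $v\cdot x$, where $v=e_A+e_{A'}$ is its *vector*. The groups are known before the new values are revealed.

Let $m(K')$ be the number of active blocks minus the number of nonzero groups. At most $2m(K')$ blocks fail to survive. A state is *$M$-sparse* if $m(K')\le M\dim(K'/K)$ for all $K'\supseteq K$. The initial state is $1$-sparse.

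**Fact 5.** *(i) If $K'$ maximizes $m(K')-M\dim K'$ among the subspaces containing a given $K^0\supseteq K$, then the new state is $M$-sparse.*

*(ii) In a step from an $M$-sparse state, choose one vector $e_A+e_{A'}$, with $A\neq A'$, from each merge. Any $j$ of these have rank at least $j/M$ modulo $K$. Hence they split into $M$ sets, each independent modulo $K$.*

*Proof.* For (i), the value of $m$ at $K''\supseteq K'$ in the new state is at most $m(K'')-m(K')\le M\dim(K''/K')$. For (ii), adding $j$ of the vectors to $K$ gives $m\ge j$. Now apply Fact 3. □

**Freezing.** Let $\mu(x)\propto\exp(\beta s_{[n]})$ be the product measure of bias $\delta$. For fixed $\ell$, we have $\mu(W_{k+\ell})\sim\mu(W_k)=\Theta_\delta(n^{-1/2})$. Given a state, $x\sim\mu$ has density proportional to $\exp(\beta\sum_{A\text{ active}} c_A\chi_A)$ on a coset of $K^\perp$. The following is a form of the Edwards–Sokal coupling [10].

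**Fact 6.** *Fix a set $S$ of active blocks. Independently* freeze *each active $A\notin S$ that has $\chi_A=1$, with probability $1-e^{-2\beta c_A}$. Given the set $F$ of frozen blocks, $x$ has density proportional to $\exp(\beta\sum_{A\in S}c_A\chi_A)$ on a coset of $(K+\langle F\rangle)^\perp$.*

*Proof.* Use $e^{\beta c\chi}=e^{\beta c}\big(e^{-2\beta c}+(1-e^{-2\beta c})\mathbf 1[\chi=1]\big)$ for each block outside $S$. □

## 3 Proof of the Lower Bound

Set $M=2^{12}$. Let $\eta$ be a small absolute constant and let $\tau=\eta^2$. Constants in $O(\cdot)$ do not depend on $\eta$ or $\delta$ unless a subscript says so. By enlarging $c_0$, we may assume that $\delta$ is small in terms of $\eta$. Put
$$\Delta=\delta^2n,\qquad L=\max\{i:2^i\beta\le\tau^2\},\qquad \ell=2^{8M}\lceil\tau/\beta\rceil!\,.$$

Suppose that $q$ queries distinguish $W_k$ from $W_{k+\ell}$. By averaging, some deterministic tree of depth at most $q$ accepts a uniform element of $W_k$ with probability at least $\frac13$ more than it accepts a uniform element of $W_{k+\ell}$. Fix this tree.

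**The refined process.** A block is *heavy* if $\beta c_A>\tau$. Let $p_A=1-e^{-4\beta c_A}$. A *random marking* $Z$ contains each block $A$ independently with probability $p_A$, and $Z_t$ denotes its restriction to the blocks active after step $t$. Markings serve only to define probabilities and are never drawn by the process.

Blocks are *good* or *bad*. The singletons are born good, at level 0, in step 0. Starting from $K_0=0$, step $t$ runs as follows.

1. *Choose the subspace.* Obtain $K_t^0$ from $K_{t-1}$ by adding the next query of the tree, if there is one, and the *extra queries*. These are the vectors $e_A$ of all heavy active blocks and of all blocks audited in step $t-1$. Choose $K_t\supseteq K_t^0$ to maximize $m(K_t)-M\dim K_t$, breaking ties by a fixed rule.
2. *Retire.* Let $G(A)$ be the group of $A$. A good active block $A$ *qualifies* if its level is less than $L$, it will survive or belong to a pair in this step, and
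$$\Pr_Z\big[e_A\in K_t+\langle Z_{t-1}\setminus G(A)\rangle\big]\le\eta p_A.\tag{1}$$
Unless all blocks of $G(A)$ are good and qualify, $A$ is *retired* and becomes bad.
3. *Audit.* Each block that was just retired, or was born good in step $t-1$, is *audited* independently with probability $\xi=n^{-1/4}$.
4. *Reveal* the values on $K_t$. A block born from a *good pair* (two good blocks, necessarily of the same level $i$) is good and has level $i+1$. All other new blocks are bad.

We stop after the first step $T$ at which the tree has halted, no heavy block remains, no block was audited, and no good block was born. This happens because there are fewer than $2n$ blocks in all.

Every state is $M$-sparse by Fact 5. A good block of level $i$ has size and charge $2^i$. After the retirements, each merge is either a good pair or entirely bad.

The *leak* of a block $A$ that is active after step $t$ is
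$$\lambda_A=\Pr_Z\big[e_A\in K_t+\langle Z_t\setminus\{A\}\rangle\big].$$
Charge is subadditive, so marking a new block is no more likely than marking at least one of its parts. Therefore (1) gives
$$\lambda_A\le\eta p_A\quad\text{for every good active block, in every state.}\tag{2}$$

**Parameters of a run.** A block is *irregular* if it is active at some time but never belongs to a pair. We use the following notation.

- $I$ counts the irregular blocks, $B$ the retired blocks, and $N\le I$ the blocks active at the end.
- $z$ counts the cancelled sets, and $D=\operatorname{rk}(K_T,\{\text{cancelled sets}\})$. The *waste* is $\Lambda=I+D$.
- $n_i$ counts the blocks born good at level $i$, and $g_i$ the good pairs of level $i$.
- $\pi$ counts the extra queries.
- $K^*$ is the span of all queries made by the tree, $d_t=\dim(K^*+K_t)-\dim(K^*+K_t^0)$, and $h=\sum_td_t$.
- $E=\eta B+\sum_{A\text{ born good}}\lambda_A/p_A$, with each leak taken at birth.

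A vector of $K_T^\perp$ vanishes on the discarded blocks, and is constant on each cancelled set and on each final active block. So $\dim K_T^\perp\le z-D+N$. Since $\dim K_T\le q+\pi+h$, we get
$$n-q\le z-D+N+\pi+h.\tag{3}$$

A heavy block is discarded in the step after its birth, so heavy blocks are disjoint. Each is a union of retired blocks of size at most $\tau^2/\beta$. Hence
$$\text{there are at most }\tau B\text{ heavy blocks.}\tag{4}$$

In the next four lemmas, probabilities are over a uniform $x\in W_k$ and the audits. We write *whp* for "with probability $1-o(1)$".

**Lemma 1.** *With probability at least $\frac13-o(1)$, we have $N\le n^{3/4}$.*

**Lemma 2.** *Whp, $h\le\Lambda/100+\pi+O(\Delta)$ and*
$$z\le\frac n3-\frac13\sum_{i<L}(2n_{i+1}-g_i)-\frac I{18}+O(\eta B)+O_\eta(\Delta).$$

**Lemma 3.** *Define $\varepsilon_i$ by $n_{i+1}=\frac12(1+\delta_i^2)g_i+\varepsilon_i$. Whp, $\sum_{i<L}|\varepsilon_i|=O(E)+O_\delta(N)+o(n)$.*

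**Lemma 4.** *Let $\Phi=\sum_{i<L}g_i(2^i\beta)^4$. Whp,*
$$B=O\big(\Lambda/\sqrt\eta+n_L+\Phi/\eta\big)+O_\eta(\Delta)\qquad\text{and}\qquad E=O\big(\eta B+\sqrt\eta\,\Lambda+\Delta\big).$$

We prove Lemma 4 in Section 4, and Lemmas 2, 3 and 1 in Appendices A, B and C respectively.

*Proof (of the lower bound in Theorem 1).* Whp there are $o(n)$ audits. So for large $n$ there is a run with $\pi\le\tau B+o(n)$ on which the conclusions of all four lemmas hold. Fix such a run. We absorb terms that are $o(n)$ into $\Delta$. In particular, $\varepsilon:=\sum_{i<L}|\varepsilon_i|=O(E+\Delta)$.

Since $g_i\le n_i/2$ and $\prod_{i<L}(1+\delta_i^2)\le2$, we have $n_i\le2n/4^i+2\varepsilon$ for $i\le L$. It follows that
$$n_L=O(E)+O_\eta(\Delta)\qquad\text{and}\qquad\Phi\le\tau^4\beta^2n+\tau^8\varepsilon.$$
Lemma 4 now gives $B=O(\Lambda/\sqrt\eta+\eta B)+O_\eta(\Delta)$. For small $\eta$, therefore,
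$$\eta B+E+\varepsilon+\pi=O(\sqrt\eta\,\Lambda)+O_\eta(\Delta).\tag{5}$$

Next let $b_i=n_i-2g_i$, so that $\sum_ib_i\le B+N$. From $2g_{i+1}\ge g_i/2-|\varepsilon_i|-b_{i+1}$ we obtain
$$2g_i\ge n/4^i-(B+N+\varepsilon)\qquad(i<L).$$
We also have $4^i\beta^2(1-4^i\beta^2)\le\delta_i^2\le4^i\beta^2$ and $\sum_{i<L}4^i\beta^2\le\tau^4$. Hence
$$\sum_{i<L}(2n_{i+1}-g_i)\ge\sum_{i<L}\delta_i^2g_i-2\varepsilon\ge\tfrac12(L-1)\beta^2n-\tau^4(B+N)-3\varepsilon.$$

Combining this with (3), (5) and Lemma 2 gives
$$n-q\le\frac n3-\frac{L\beta^2n}6-\Big(\frac1{18}-\frac1{100}-O(\sqrt\eta)\Big)\Lambda+O_\eta(\Delta).$$
Fix $\eta$ small enough that the bracket is positive. Since $\beta\ge\delta$ and $L=\log\frac1\delta-O_\eta(1)$, we conclude that $q\ge\frac23n+\frac16\Delta\log\frac1\delta-O_\eta(\Delta)$. □

## 4 Counting the Retired Blocks

This section proves Lemma 4. We use one consequence of Lemma 5 in Appendix A: if pairs are selected before their outcomes are revealed, then whp at least a quarter of them, less $O(\Delta)$, cancel. All other probabilities in this section concern auxiliary randomness, with the run held fixed.

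A *unit* is a pair or an irregular block, so the units partition the blocks. A unit is *marked* if it contains a marked block. For a set $S$ of blocks, let $\phi(S)\in\mathbb F_2^{\text{units}}$ record the parity of the number of blocks of $S$ in each unit. Viewing sets as vectors over $\mathbb F_2$, define
$$R_t=\{S\subseteq\text{blocks active before step }t\;:\;e(S)\in K_t\},\qquad Y=\sum_t\phi(R_t).$$
The code $Y$ records the linear relations that the pairs do not explain.

**Claim 1.** *Whp, $\dim Y\le4\Lambda+O(\Delta)$.*

*Proof.* Let $I_t$ be the number of irregular blocks that are merged or discarded in step $t$. Let $\rho_t$ be the rank of the projection of $\phi(R_t)$ onto the pairs of step $t$.

The sets $S\in R_t$ for which $\phi(S)$ vanishes on all units of step $t$ form a subspace of codimension at most $I_t+\rho_t$. Removing the whole pairs of step $t$ from such an $S$ does not change $\phi(S)$. What remains is a member of $R_{t+1}$ or, if $t=T$, a set of final active blocks. Hence $\dim Y\le I+\sum_t\rho_t$.

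Before the values of step $t$ are revealed, select $\rho_t$ of its pairs onto which $\phi(R_t)$ projects surjectively. Let $C$ be the union of one of them. Then some $u=e(S)\in K_t$ has $u\cdot\mathbf 1_C=1$ and is orthogonal to the other unions selected in step $t$. It is also orthogonal to all previously cancelled sets, because it is supported on active blocks. By triangularity, $D$ is at least the number of selected pairs that cancel. Whp this number is at least $\frac14\sum_t\rho_t-O(\Delta)$. □

For a pair $j$, let $t_j$ be its step, $v_j$ its vector, and $p_j$ the marking probability of either of its blocks. Heavy blocks are never paired, so $p_j\le4\tau$. A set of units *covers* $j$ if some word of $Y$ contains $j$ and is otherwise supported in that set. Let $y_j$ be the probability that the marked units cover $j$.

**Claim 2.** $\sum_j\min\{1,\sqrt{y_j/(2p_j)}\}\le3\dim Y$.

*Proof.* We use a random ordering, as in the standard proof of Bollobás's set-pair inequality [7]. Let $S_1,S_2,\dots$ be independent random sets of units. Each includes every unit independently, with probability equal to the square root of the probability that the unit is marked. Then $S_1\cap S_2$ is distributed as the set of marked units. Covering is monotone, so $S_1$ covers $j$ with some probability $y\ge\sqrt{y_j}$. Independently of this, $j\in S_1$ with some probability $r\le\sqrt{2p_j}\le\frac12$.

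Order the units by the first set in which they appear, breaking ties by a fixed rule. If some set covers $j$ strictly before $j$ first appears, then $j$ is the last unit of a word of $Y$. This has probability
$$\frac{y(1-r)}{y(1-r)+r}\ge\frac y{y+2r}\ge\frac13\min\Big\{1,\frac yr\Big\}.$$
In any ordering, exactly $\dim Y$ units are last in some word. Taking expectations proves the claim. □

Define the subspace
$$X(Z)=\{e(S):S\subseteq Z,\ \phi(S)\in Y\}\subseteq\mathbb F_2^n .$$
We say that $Z$ *exposes* the pair $j$ if $v_j\in X(Z)+K_{t_j-1}$. This event is monotone in $Z$. Let $J$ be the set of pairs that are exposed with probability greater than $\eta/2$.

**Claim 3.** $|J|=O(\eta\dim Y+\eta B+\Phi/\eta)$.

*Proof.* In the space $\bigoplus_tK_t/K_{t-1}$, let $\bar v_j$ be the image of $v_j$ in summand $t_j$. By Fact 5(ii), a subspace of dimension $d$ contains $\bar v_j$ for at most $Md$ pairs $j$. Put
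$$\bar X=\bigoplus_t\big((X(Z)\cap K_t)+K_{t-1}\big)/K_{t-1},\qquad V=\operatorname{span}\{\bar v_j:j\in J\}.$$
Then $\dim\bar X\le\dim X(Z)$, and $\bar v_j\in\bar X$ for every exposed $j$. Consequently,
$$\mathbf E\dim(\bar X\cap V)\ge\frac{\eta|J|}{2M}.\tag{6}$$

Call a pair *full* if both its blocks are marked. Full pairs are exposed. Let $Y(Z)$ be the subcode of $Y$ supported on the marked units. The kernel of $\phi$ on subsets of $Z$ is spanned by the full pairs, so
$$\dim\bar X\le\#\{\text{full pairs}\}+\dim Y(Z).$$

Order the pairs by nonincreasing $p_j$. Call $j$ *dependent* if $\bar v_j$ lies in the span of $V$ and the vectors of the earlier full pairs. The full pairs that are not dependent give vectors of $\bar X$ that are independent modulo $V$. Therefore
$$\dim(\bar X\cap V)\le\dim Y(Z)+\#\{\text{full dependent pairs}\}.\tag{7}$$

To bound the first term, fix $\dim Y$ units whose coordinates determine a word of $Y$. Then $\dim Y(Z)$ is at most the number of these units that are marked. By (4), $\mathbf E\dim Y(Z)\le8\tau\dim Y+\tau B$.

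For the second term, whether $j$ is dependent is independent of whether it is full. The vectors of the dependent pairs with $p_j^2>\theta$ lie in the span of $V$ and the vectors of the full pairs with $p_j^2>\theta$. So the second term has expectation
$$\int_0^{16\tau^2}\mathbf E\,\#\{j\text{ dependent}:p_j^2>\theta\}\,d\theta\le M\int_0^{16\tau^2}\Big(|J|+\sum_{j:\,p_j^2>\theta}p_j^2\Big)d\theta=M\Big(16\tau^2|J|+\sum_jp_j^4\Big).$$

There are at most $B$ bad pairs, since each lowers the number of bad active blocks. Thus $\sum_jp_j^4\le256(\Phi+\tau^4B)$. Substitute these bounds into (6) and (7). For small $\eta$ we have $16M\tau^2\le\eta/(4M)$, and the claim follows. □

*Proof (of Lemma 4).* Let $B'$ be the number of retired blocks that failed to qualify. Apart from at most $n_L+I$ of them, each is a block $A$ that belongs to a pair $j=\{A,A'\}$ and violates (1) at some step $t\le t_j$.

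The event in (1) provides a set $S\subseteq Z_{t-1}\setminus G(A)$ with $S\cup\{A\}\in R_t$. If $A'\notin S$, then the marked units cover $j$. If $A'\in S$, then $t<t_j$, the block $A'$ is marked, and $Z\setminus\{A'\}$ exposes $j$. Hence
$$\eta p_j<y_j+p_j\Pr[j\text{ is exposed}].$$
So either $y_j>\eta p_j/2$ or $j\in J$. By Claim 2,
$$B'\le n_L+I+12\dim Y/\sqrt\eta+2|J|.$$

Two good blocks in one pair either both qualify or both fail. So each of the other $B-B'$ retired blocks was paired with a block that was already bad. Such a pair leaves the number of bad active blocks unchanged if it does not cancel, and lowers it by one if it does. Only the $B'$ failures raise this number. Thus at most $B'$ of these pairs cancel, and whp $B-B'\le4B'+O(\Delta)$. Claims 1 and 3 now give the bound on $B$, once the term $O(\eta B)$ is moved to the left.

Singletons have leak $0$ at birth. A block born from the good pair $j$ has marking probability at least $p_j$. Its leak at birth is at most the left side of (1) at $t=t_j$, which is at most $\min\{\eta p_j,y_j\}$. By Claim 2,
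$$E-\eta B\le\sum_j\min\{\eta,\,y_j/p_j\}\le\sqrt\eta\sum_j\min\{1,\sqrt{y_j/p_j}\}=O(\sqrt\eta\,\dim Y).$$
Claim 1 completes the proof. □

## 5 Upper Bounds

We combine the pairing procedure of [4] with the standard compression of biased bits by a random linear map.

*Proof (of Theorem 2).* Assume first that $f$ is linear, with coefficient vector $x$. Fix a number of rounds $r$ and a tolerance $\gamma>0$. Round $i$, for $0\le i<r$, starts with $m_i$ blocks of size $2^i$, on each of which $x$ is constant. Reject if $m_i>(\nu_i+\gamma)n$. If $m_i$ is odd, query one block and set it aside. Match the remaining blocks at random, and let $y$ be the vector that records which pairs have unequal values.

Let $\mathcal Y$ be the set of vectors of the same length as $y$ whose relative weight is within $\gamma$ of $(1-\delta_i^2)/2$. Query $\lceil\log(1+|\mathcal Y|)+\log n\rceil$ uniformly random linear combinations of the entries of $y$. Each costs one query to $f$. Reject unless exactly one member of $\mathcal Y$ fits the answers. Using that member as $y$, discard the unequal pairs and join the equal ones.

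After $r$ rounds, query each of the at most $n/2^r$ remaining blocks. Compute the weight, counting each discarded pair as half ones, and accept if and only if it is $k$.

For every $x$, the probability that a wrong vector ever fits the answers is at most $r/n$. Outside this event, any weight that is computed is correct.

Now let $|x|=k$. Randomly matching $m$ blocks of average sign $a$ gives, whp, $(1-a^2)m/4+o(m)$ unequal pairs. Moreover,
$$\nu_0=1,\qquad\nu_{i+1}=\tfrac14(1+\delta_i^2)\nu_i,\qquad\delta_{i+1}=\frac{2\delta_i}{1+\delta_i^2}.$$
By induction, whp $m_i=(\nu_i+o(1))n$, the average sign in round $i$ is $\delta_i+o(1)$, and $y\in\mathcal Y$. So the algorithm accepts whp. Letting $r\to\infty$ and $\gamma\to0$ slowly gives $U(\delta)n+o(n)$ queries.

For general $f$, first run the linearity test of [6] with $O(1/\epsilon)$ queries. It rejects with probability $0.9$ unless $f$ is at distance less than $\min\{\epsilon,0.01\}$ from a linear function $g$. In the latter case, if $f$ is $\epsilon$-far from $k$-linear, then $g$ is not $k$-linear.

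Next run the algorithm above on $f$, and then repeat the following check ten times. Choose a random subset of the algorithm's queries, with sum $u$, and a uniform $w$. Reject if the sum of the corresponding answers differs from $f(w)+f(w+u)$. A linear $f$ always passes. If some answer disagrees with $g$, each check rejects with probability at least $0.48$. If none does, the run coincides with the run on $g$. So we have a valid tester.

Clearly $U(\delta)<P(\delta)$. For $0\le s\le1$ we have $H(\frac{1-s}2)\le1-0.72s^2<0.35(3-s)$. Taking $s=\delta_i^2$ shows that the $i$th term of $U(\delta)$ is less than $0.7(\nu_i-\nu_{i+1})$. Summing gives $U(\delta)<0.7$. □

*Proof (of the upper bound in Theorem 1).* We may assume that $\delta$ is small. When $2^i\beta\le1$, the inequality $a\coth a\le1+a^2/3$ gives $\nu_i\le4^{-i}+\beta^2/3$. The other $\nu_i$ are $O(\delta2^{-i})$ and sum to $O(\delta^2)$. Hence
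$$U(\delta)<P(\delta)\le\tfrac23+\tfrac16\delta^2\log\tfrac1\delta+O(\delta^2).\qquad\square$$

## A Proof of Lemma 2

**Lemma 5.** *Fix $0<\gamma\le1$. In each step $t$, before the values are revealed, select equations $u\cdot x=b$ whose vectors $u$ split into $M$ sets, each independent modulo $K_{t-1}$. Let $a$ be the total number selected. Whp, the number satisfied is within $\gamma a/4+M\Delta/\gamma$ of $a/2$.*

*The same holds when the selection may also depend on the tree's entire transcript, provided that the sets are independent modulo $K^*+K_{t-1}$.*

*Proof.* Fix the audit coins, and first let $x$ be uniform in $\mathbb F_2^n$. Given the information available to the selection, $x$ is uniform on a coset of $K_{t-1}^\perp$, or of $(K^*+K_{t-1})^\perp$ in the second case.

Score $+1$ for each satisfied equation and $-1$ for each other. Let $\sigma_t$ be the total score of the $a_t$ equations of step $t$. Within each of the $M$ sets, the scores are independent and uniform. By Hölder's inequality,
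$$\mathbf E\big[e^{\pm\gamma\sigma_t/M}\mid\text{past}\big]\le(\cosh\gamma)^{a_t/M}\le e^{\gamma^2a_t/(2M)}.$$
Markov's inequality, applied to the two resulting supermartingales, gives $|\sum_t\sigma_t|\le\gamma a/2+2M\Delta/\gamma$ except with probability $2e^{-2\Delta}$. Since $|W_k|/2^n\ge e^{-\Delta-o(n)}$, the failure probability on $W_k$ is $o(1)$. □

By Fact 5(ii), the first form of the lemma applies to any selection of merges, with one equation on $e_A+e_{A'}$ for each.

*Proof (of the bound on $z$).* Let $a^-$ and $a^+$ count the pairs that do and do not cancel. Let $w^-$ and $w^+$ count the other merges in the same way. Counting all blocks gives $n+a^++w^+=2(a^++a^-)+I$. Since $z=a^-+w^-$,
$$3z-n=(a^--a^+)+(3w^-+w^+-I).$$

The good pairs contribute $-\sum_{i<L}(2n_{i+1}-g_i)$ to the first bracket. There are at most $B$ bad pairs. By Lemma 5 with $\gamma=\eta$, they contribute at most $\eta B/2+O_\eta(\Delta)$.

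In the second bracket, a merge of $j$ irregular blocks contributes $3-j$ if it cancels and $1-j$ otherwise. An irregular block that is in no merge contributes $-1$. Two irregular blocks that form a merge have different charges, so they cannot cancel. Thus, except possibly for triples, the contribution is at most $-\frac16$ per irregular block.

A triple $\{A,A',A''\}$ can cancel for at most one value of $\chi_A\chi_{A'}$. By Lemma 5, at least a quarter of the triples, less $O(\Delta)$, do not cancel. Each of these contributes $-2$, and the other triples contribute $0$. So the second bracket is at most $-I/6+O(\Delta)$. □

*Proof (of the bound on $h$).* The idea is that the tree cannot predict the outcome of a pair whose vector it never learns, and so it spends queries on cancelled sets.

Consider the vectors of the $a_t$ pairs of step $t$, modulo $V=K^*+K_t^0$. Let $\mathcal A$ be a subfamily of rank $\rho$. The subspace $K'=K_t\cap(V+\operatorname{span}\mathcal A)$ contains $K_t^0$ and has codimension $d_t-\rho$ in $K_t$. With $I_t$ as in Claim 1, the choice of $K_t$ gives
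$$M(d_t-\rho)\le m(K_t)-m(K')\le a_t+I_t-|\mathcal A|.$$
By Fact 3, we can therefore select at least $Md_t-I_t$ pairs that split into $M$ sets, each independent modulo $V$. The second form of Lemma 5 applies to these pairs, and to any subfamily chosen with the same information.

Let $\mathcal C$ be the family of their unions, over all steps, so that $|\mathcal C|\ge Mh-I$. Let $\mathcal C'$ consist of the members that do not cancel and are later merged or discarded. Whp, $|\mathcal C'|\ge|\mathcal C|/4-N-O(\Delta)$.

We claim that $\operatorname{rk}(K_T,\mathcal C')\ge|\mathcal C'|/2$. For each discarded $C\in\mathcal C'$, set $u_C=e_C$. In each merge choose a reference block $A$, outside $\mathcal C'$ if possible, and set $u_C=e_C+e_A$ for the other members $C\in\mathcal C'$ of that merge. At least half the members of $\mathcal C'$ receive a vector $u_C\in K_T$. Among these members, $u_C\cdot\mathbf 1_C=1$, while $u_C\cdot\mathbf 1_{C'}=0$ whenever $C'\ne C$ is merged or discarded no earlier than $C$. The claim follows by triangularity.

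Since $\dim(K_T/K^*)\le h+\pi$, we obtain
$$\operatorname{rk}(K^*,\mathcal C)\ge\frac{Mh-I}8-\frac N2-h-\pi-O(\Delta).$$

Now go through $\mathcal C$ in order of time, keeping a set whenever its column $(u\cdot\mathbf 1_C)_{u\in K^*}$ is independent of the columns already kept. This keeps $\operatorname{rk}(K^*,\mathcal C)$ sets, and it is a selection allowed by the second form of Lemma 5. Whp a quarter of them, less $O(\Delta)$, cancel. Their columns are independent, so $\operatorname{rk}(K^*,\mathcal C)\le4D+O(\Delta)$. As $N\le I$, the two bounds give $511h\le4\Lambda+\pi+O(\Delta)$. □

## B Proof of Lemma 3

**Lemma 6.** *Fix $i\le L$. Let $S_t$ be the set of level-$i$ blocks born good in step $t-1$. Taking the leaks of $S_t$ just before step $t$, whp*
$$\Big|\sum_t\sum_{A\in S_t}(\chi_A-\delta_i)\Big|\le2\sum_t\sum_{A\in S_t}\lambda_A+o(n).$$
*The same holds if $S_t$ is the set of level-$i$ blocks retired in step $t$.*

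*Proof.* It suffices to show that the failure probability is $o(n^{-1/2})$ for $x\sim\mu$. Let $\mathcal F_t$ be the history through step $t$. In both cases, $S_t$ is determined by $\mathcal F_{t-1}$, and $\sum_t|S_t|\le n$. Put $X_t=\sum_{A\in S_t}(\chi_A-\delta_i)$.

Condition on $\mathcal F_{t-1}$. For the analysis only, let $S$ be a random subset of $S_t$ that includes each block independently with probability $r=1-e^{-2\beta2^i}$. Freeze a set $F$ as in Fact 6. Call $A\in S$ *free* if $e_A\notin K_{t-1}+\langle(S\cup F)\setminus\{A\}\rangle$. Given $S$ and $F$, the signs of the free blocks are independent and have mean $\delta_i$. Hence
$$G_t=\mathbf E\Big[r^{-1}\sum_{A\text{ free}}(\chi_A-\delta_i)\;\Big|\;x,\mathcal F_{t-1}\Big]$$
satisfies $\mathbf E[G_t\mid\mathcal F_{t-1}]=0$ and $\mathbf E[G_t^2\mid\mathcal F_{t-1}]\le|S_t|/r$.

Given $x$, blocks enter $S\cup F$ independently, each with probability at most its marking probability. So, conditioned on $A\in S$, the block $A$ fails to be free with probability at most $\lambda_A$. It follows that, for every $x$,
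$$|X_t-G_t|\le2\sum_{A\in S_t}\lambda_A.\tag{8}$$

The $G_t$ need not be orthogonal, because the process does not reveal them. The audits repair this. Let $\hat X_t=\xi^{-1}\sum(\chi_A-\delta_i)$, where the sum is over the members of $S_t$ audited in step $t$. This quantity is determined by $\mathcal F_{t+1}$. Define
$$G_t'=\mathbf E[G_t+\hat X_t-X_t\mid\mathcal F_{t+1}].$$
Then $\hat X_t-G'_t=\mathbf E[X_t-G_t\mid\mathcal F_{t+1}]$ also obeys the bound in (8).

Given $\mathcal F_{t-1}$, the variable $G_t'$ has mean zero and second moment $O_\delta(|S_t|/\xi)$. So $G'_t$ and $G'_{t'}$ are orthogonal when $|t-t'|\ge2$, and $\mathbf E(\sum_tG_t')^2=O_\delta(n^{5/4})$. For each fixed $x$, the sum $\sum_t(\hat X_t-X_t)$ is a martingale in the audit coins, with second moment $O(n^{5/4})$. By Chebyshev's inequality, both sums are at most $n^{0.95}$ in absolute value, except with probability $O_\delta(n^{-0.65})$. □

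*Proof (of Lemma 3).* For $i<L$, the signs of the $2g_i$ blocks in good pairs of level $i$ sum to exactly twice the total sign of the blocks born good at level $i+1$. These $2g_i$ blocks are those born good at level $i$, less those retired and those still good and active at the end.

Let $B_i$ count the retirements at level $i$, and let $\lambda^{(i)}$ be the total leak at birth of the good blocks of level $i$. Apply Lemma 6 to the births at levels $i$ and $i+1$, and to the retirements at level $i$, using (2) for the latter. We get
$$2\delta_ig_i=2\delta_{i+1}n_{i+1}+O\big(\lambda^{(i)}+\lambda^{(i+1)}+\eta2^i\beta B_i+N\big)+o(n).$$
Divide by $2\delta_{i+1}$. We have $\delta_i/\delta_{i+1}=(1+\delta_i^2)/2$, and $p_A=\Theta(2^i\beta)=\Theta(\delta_{i+1})$ for good blocks of levels $i$ and $i+1$. Summing over $i<L$ proves the lemma. □

## C Proof of Lemma 1

We show that a run that ends with many active blocks cannot tell $k$ from $k+\ell$. Linial and Samorodnitsky [12] proved a related anticoncentration bound for codes of rate above $\frac12$. Here sparsity takes the place of the assumption on the rate.

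**Lemma 7.** *For $x\sim\mu$, conditioned on any completed run with $N\ge1$,*
$$\big|\Pr[x\in W_k]-\Pr[x\in W_{k+\ell}]\big|=O_\delta(1/N).$$

*Proof (of Lemma 1).* Average Lemma 7 over the accepting runs with $N>n^{3/4}$, and divide by $\mu(W_k)\sim\mu(W_{k+\ell})=\Theta_\delta(n^{-1/2})$. The probabilities of such a run on $W_k$ and on $W_{k+\ell}$ differ by $o(1)$. The acceptance probabilities differ by at least $\frac13$. So accepting runs with $N\le n^{3/4}$ have probability at least $\frac13-o(1)$ on $W_k$. □

*Proof (of Lemma 7).* *Removing the bias.* Freeze a set $F$ as in Fact 6, with $S=\emptyset$. No active block is heavy, so $|F|\le4\tau N$ except with probability $e^{-\Omega(\tau N)}$. Condition on such an $F$.

Choose $K'\supseteq K_T+\langle F\rangle$ to maximize $m(K')-2M\dim K'$, and let $d=\dim(K'/K_T)$. Maximality and sparsity give
$$-2M|F|\le m(K')-2Md\le-Md.$$
So $d\le2|F|$, and at most $2Md\le16M\tau N\le N/2$ blocks fail to survive the step to $K'$.

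Condition also on the values on $K'$. Now $x$ is uniform on a coset of $K'^\perp$, and the state is $2M$-sparse. Some set $\mathcal A$ of at least $\beta N/(2\tau)$ active blocks has a common charge $c\le\tau/\beta$. From here on, we take the vectors $e_A$ modulo $K'$.

*Finding an independent core.* Let $r=8M$. For a subspace $V$, let $a(V)$ count the active blocks with $e_A\in V$, and let $a_S(V)$ count those that belong to a given set $S$. Choose a maximal $S\subseteq\mathcal A$ such that
$$a(V)+(r-1)a_S(V)\le r\dim V\quad\text{for all }V.\tag{9}$$
The empty set satisfies (9) by sparsity. We claim that $|S|\ge|\mathcal A|/r$.

Let $V_0\supseteq\langle S\rangle$ maximize $a(V_0)-\frac r2\dim V_0$. Since $a(V_0)\le\frac r4\dim V_0$, we have $\dim V_0\le2|S|$.

Take $A\in\mathcal A$ with $e_A\notin V_0$. By maximality of $S$, some $V\ni e_A$ satisfies $a(V)+(r-1)(a_S(V)+1)>r\dim V$. Let $d'=\dim V-\dim(V\cap V_0)\ge1$. Subtracting (9) for $V\cap V_0$, and then using the choice of $V_0$, we get
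$$r(d'-1)+2\le a(V)-a(V\cap V_0)\le\tfrac r2d'.$$
This forces $d'=1$, and shows that another active block is congruent to $A$ modulo $V_0$. So no block of $\mathcal A$ would survive a step to $V_0$. By sparsity, $|\mathcal A|\le4M\dim V_0\le r|S|$, as claimed.

*Fourier decay.* List the vectors of the active blocks, repeating those of $S$ exactly $r$ times each. By (9) and Fact 3, the list splits into independent sets $\mathcal I_1,\dots,\mathcal I_r$. Each of them necessarily contains one copy of every member of $S$.

Choose linear maps $\psi_j:\mathbb F_2^S\to K'^\perp$ such that $e_A\cdot\psi_j(y)$ equals $y_A$ for $A\in S$, and equals $0$ for the other blocks of $\mathcal I_j$. Replace $x$ by $x+\sum_j\psi_j(y_j)$, where the $y_j$ are independent and uniform. This preserves its distribution.

Fix the original $x$. The sign of each active block outside $S$ does not depend on at least one of the $y_j$. The blocks of $S$ contribute to $e^{\mathrm i\theta s_{[n]}}$ the factor
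$$\prod_{A\in S}\exp\big(\pm\mathrm i\theta c\,(-1)^{y_{1,A}+\dots+y_{r,A}}\big).$$
Apply Fact 4 to this factor. The right side is a product over $A\in S$. The term for $A$ equals $1$ unless $y^0_{j,A}\ne y^1_{j,A}$ for all $j$. That event has probability $2^{-r}$, and on it the term is $e^{\pm\mathrm i2^rc\theta}$ with a uniform sign. Writing $\omega=2^rc\theta$, we obtain
$$\big|\mathbf E\,e^{\mathrm i\theta s_{[n]}}\big|\le\big(1-2^{-r}(1-\cos\omega)\big)^{|S|/2^r}\le\exp\big(-4^{-r}|S|(1-\cos\omega)\big).$$

Finally, $s_{[n]}=n-2|x|$. Since $2^rc$ divides $\ell$, we have $|1-e^{2\mathrm i\ell\theta}|\le2\ell|1-e^{\mathrm i\omega}|$. By Fourier inversion, the two probabilities differ by at most
$$\frac{2\ell}{2\pi}\int_{-\pi}^{\pi}|\omega|\exp\big(-4^{-r}|S|(1-\cos\omega)\big)\,d\omega=O_\delta(1/|S|)=O_\delta(1/N).$$
Averaging over $F$ and the values on $K'$ finishes the proof. □

## D Proofs of Corollaries 1 and 2

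*Proof (of Corollary 1).* Every $k$-linear function has all three properties, and each property implies Fourier degree at most $k$. In $\pm1$ notation, a $(k+\ell)$-linear function is orthogonal to every function of degree at most $k$, so it is $\frac12$-far from each property. A tester for any of them therefore distinguishes $W_k$ from $W_{k+\ell}$. So does a parity decision tree that decides whether $|x|\le k$. □

*Proof (of Corollary 2).* The upper bound is from [4]. For the lower bound, fix $\delta$, and let $n'=\lfloor(1-\delta)n\rfloor$ and $k'=\lfloor(1-\delta)n'/2\rfloor$. For large $n$, both $k'$ and $n'-k'$ are at most $n/2$. Append $\frac n2-k'$ ones and $\frac n2-(n'-k')$ zeros to a vector in $\mathbb F_2^{n'}$. An $\frac n2$-linearity tester then distinguishes weight $k'$ from weight $k'+\ell$. By Theorem 1,
$$\liminf_n\frac{Q(n,n/2)}n\ge(1-\delta)\Big(\frac23-c_0\delta^2\Big).$$
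Now let $\delta\to0$. □
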